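\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\loopt}{{\scriptstyle\mathrm{LOOP}}}
\newcommand{\pair}[2]{\left(\begin{smallmatrix}{#1}\\{#2}\end{smallmatrix}\right)}

\title{From Bounded Executions to Fixed Points\\ of Linear Loop Programs without Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of a theorem of Leike and Heizmann on linear loop programs, that is, loops over the reals given by finitely many non-strict linear inequalities, with no restriction on the initial state.
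If such a program has a bounded infinite execution, then it has a fixed point and hence a geometric nontermination argument.
The proof consists of one telescoping sum and one short induction on the number of variables.
It uses no limits, no compactness, and no duality theorem.
It is valid over every Archimedean ordered field, and over all other ordered fields the theorem is false.
\end{abstract}

\section{Introduction}

A tool that fails to prove termination has not thereby shown that a program can run forever.
For this it needs a finite certificate.
The simplest certificate is a fixed point, a state that is its own successor.
Leike and Heizmann~\cite{LH14} introduced the more general \emph{geometric nontermination arguments}.
Their main theorem concerns loops over the reals that are given by a conjunction of non-strict linear inequalities and may start in any state.
It says that such a loop has a geometric nontermination argument, and even a fixed point, whenever it has a bounded infinite execution.

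The proofs known to us obtain the fixed point from a general existence theorem.
One approach averages the states of the execution and passes to a limit~\cite{LH14,LH18}.
The averages need not converge, so this requires the Bolzano--Weierstrass theorem, as in the proof of Guilmant, Lefaucheux, Ouaknine, and Worrell~\cite{GLOW24}.
The other approach uses duality, either through the theory of ranking functions~\cite{BDG19} or through Farkas' lemma, by specializing an argument of Karimov, Ouaknine, and Worrell~\cite{KOW26}.

In this note we prove the theorem from scratch.
The states of a bounded execution may violate the inequalities that define a fixed point, but the signed violations have partial sums that are bounded from above.
This property is preserved when two inequalities are added, and no false inequality between constants has it.
We can therefore eliminate the variables one by one, in the manner of Fourier and Motzkin, and read off a fixed point.
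In contrast to~\cite{LH14,GLOW24}, we form no averages and use neither convexity nor topology.
In contrast to~\cite{BDG19,KOW26}, we construct no multipliers and no decreasing function.
The whole argument is contained in the proofs of Lemma~\ref{lem:elimination} and Theorem~\ref{thm:fixed-point}, which cite no outside result.

\section{Preliminaries}

We use the notions of~\cite{LH14} for programs whose stem is $true$.
Such a stem allows any first step $(\vec{x}_0,\vec{x}_1)$, so we let executions begin at $\vec{x}_1$.

\begin{definition}[Linear loop program]
A \emph{linear loop program} $P$ is given by a relation
\[
\loopt=\left\{(\vec{x},\vec{x}')\in\mathbb{R}^n\times\mathbb{R}^n \;\middle|\; A\pair{\vec{x}}{\vec{x}'}\le\vec{b}\right\},
\]
where $A\in\mathbb{R}^{m\times 2n}$ and $\vec{b}\in\mathbb{R}^m$.
A \emph{fixed point} of $P$ is a state $\vec{x}^\ast$ with $(\vec{x}^\ast,\vec{x}^\ast)\in\loopt$.
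\end{definition}

\begin{definition}[Bounded infinite execution]
An \emph{infinite execution} of $P$ is a sequence $(\vec{x}_t)_{t\ge1}$ in which every pair $(\vec{x}_t,\vec{x}_{t+1})$ belongs to $\loopt$.
It is \emph{bounded} iff there is a number $d$ such that all coordinates of all $\vec{x}_t$ lie between $-d$ and $d$.
(In $\mathbb{R}^n$ this is the same as being bounded in any given norm.)
\end{definition}

\begin{definition}[Geometric nontermination argument]
A \emph{geometric nontermination argument} for $P$ is a tuple $(\vec{x}_0,\vec{x}_1,\vec{y},\lambda)$ of three vectors in $\mathbb{R}^n$ and a number $\lambda>0$ that satisfies
\[
\text{(point)}\quad A\pair{\vec{x}_1}{\vec{x}_1+\vec{y}}\le\vec{b}
\qquad\text{and}\qquad
\text{(ray)}\quad A\pair{\vec{y}}{\lambda\vec{y}}\le\vec{0}.
\]
\end{definition}

\section{Inequalities with Bounded Excess}

We write linear inequalities as $h(\vec{x})\le0$ with an affine function $h\colon\mathbb{R}^n\to\mathbb{R}$.
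Fix any sequence $(\vec{x}_t)_{t\ge1}$ in $\mathbb{R}^n$.

\begin{definition}[Bounded excess]
An affine function $h$ has \emph{bounded excess} iff the sums $h(\vec{x}_1)+\dots+h(\vec{x}_k)$ have an upper bound that does not depend on $k$.
\end{definition}

Sums and positive multiples of functions with bounded excess again have bounded excess.

\begin{lemma}[Elimination]\label{lem:elimination}
For every finite set $H$ of affine functions with bounded excess there is a point $\vec{z}\in\mathbb{R}^n$ such that $h(\vec{z})\le0$ for all $h\in H$.
\end{lemma}

\begin{proof}
We use induction on the number of variables that occur in $H$.
If none occurs, each $h\in H$ is a constant whose multiples $h,2h,3h,\ldots$ are bounded from above.
Hence $h\le0$, and any $\vec{z}$ will do.

Otherwise let $v$ be a variable that occurs.
After scaling by positive numbers, the members of $H$ take the forms
\[
g_i,\qquad \ell_j-v,\qquad v-u_r,
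\]
where $v$ does not occur in $g_i$, $\ell_j$, or $u_r$.
The functions $g_i$ and $\ell_j-u_r=(\ell_j-v)+(v-u_r)$ have bounded excess and involve fewer variables.
By induction there is a point $\vec{z}$ with $g_i(\vec{z})\le0$ for all $i$ and $\ell_j(\vec{z})\le u_r(\vec{z})$ for all $j,r$.
Change its coordinate $v$ to $\max_j\ell_j(\vec{z})$, or to $\min_r u_r(\vec{z})$ if there is no $\ell_j$.
The values of $g_i$, $\ell_j$, and $u_r$ stay the same, and now all members of $H$ are nonpositive.
\end{proof}

\section{Bounded Infinite Executions}

We apply the lemma to the inequalities that define a fixed point.
The following two statements are the Fixed Point Lemma of~\cite{LH14} and its corollary.

\begin{theorem}[Fixed point]\label{thm:fixed-point}
A linear loop program has a bounded infinite execution if and only if it has a fixed point.
\end{theorem}

\begin{proof}
Repeating a fixed point gives a bounded infinite execution.
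For the other direction, take a bounded infinite execution $(\vec{x}_t)_{t\ge1}$.
For each row $\vec{p}^{\,T}\vec{x}+\vec{q}^{\,T}\vec{x}'\le\beta$ of the system that defines $\loopt$, put $h(\vec{x}):=\vec{p}^{\,T}\vec{x}+\vec{q}^{\,T}\vec{x}-\beta$.
Since $(\vec{x}_t,\vec{x}_{t+1})$ satisfies this row,
\[
\sum_{t=1}^k h(\vec{x}_t)\;\le\;\sum_{t=1}^k\vec{q}^{\,T}(\vec{x}_t-\vec{x}_{t+1})\;=\;\vec{q}^{\,T}(\vec{x}_1-\vec{x}_{k+1}).
\]
The right-hand side is bounded, so $h$ has bounded excess.
By Lemma~\ref{lem:elimination}, all these functions are nonpositive at one point $\vec{x}^\ast$, which means that $(\vec{x}^\ast,\vec{x}^\ast)\in\loopt$.
\end{proof}

\begin{corollary}\label{cor:main}
A geometric nontermination argument exists for each linear loop program with a bounded infinite execution.
\end{corollary}

\begin{proof}
For a fixed point $\vec{x}^\ast$, the tuple $(\vec{x}^\ast,\vec{x}^\ast,\vec{0},1)$ satisfies (point) and (ray).
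\end{proof}

\begin{example}
The loop $a\ge0\land a'=b\land b'=1-a$ has a bounded infinite execution that cycles through $\pair00,\pair01,\pair11,\pair10$.
Its five rows give the functions
\[
-a,\qquad a-b,\qquad (1-a)-b,\qquad b-a,\qquad b-(1-a).
\]
Eliminating $b$ leaves $-a$, $2a-1$, $1-2a$, and $0$.
Eliminating $a$ leaves the constants $-\frac12$ and $0$, which are nonpositive as predicted.
On the way back we set $a=\max\{0,\frac12\}=\frac12$ and $b=\max\{a,1-a\}=\frac12$, and this is a fixed point.
\end{example}

\section{Discussion}

\subsection{Proofs by Averaging}

Leike and Heizmann~\cite{LH14} (see also~\cite[Lemma~8]{LH18}) consider the averages $\vec{z}_k=\frac1k\sum_{t=1}^k\vec{x}_t$.
They show that $|\vec{z}_k-\vec{z}_{k+1}|\to0$, infer that the averages converge, and prove that the limit is a fixed point because $\loopt$ is convex and closed.
The inference to convergence is not valid.

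\begin{example}
Take the loop $0\le x\le1$ with $x'$ unconstrained.
Let $x_t=1$ if $\lfloor\log_2t\rfloor$ is odd and $x_t=0$ otherwise.
This is a bounded infinite execution.
For every $i\ge1$, the average of its first $4^i-1$ states equals $\frac23$, and the average of its first $2\cdot4^i-1$ states is less than $\frac13$.
\end{example}

The gap is closed by taking an accumulation point of the averages.
This is the proof in~\cite[Proposition~26]{GLOW24}, the simplest one that we have seen written out.
It combines a telescoping estimate with convexity, the Bolzano--Weierstrass theorem in $\mathbb{R}^n$, and a passage to the limit in a closed set.
Our proof keeps the telescoping and replaces the other three ingredients by Lemma~\ref{lem:elimination}.
On the other hand, the averaging proof covers all closed convex relations, whereas ours is for finitely many linear inequalities, the setting of~\cite{LH14}.

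\subsection{Proofs by Duality}

Ben-Amram, Dom\'enech, and Genaim~\cite[Lemma~5.6]{BDG19} show that a loop given by a bounded rational polyhedron has a fixed point or a linear ranking function.
They derive this from their algorithm for multiphase ranking functions.

Closer to our proof is the argument by which Karimov, Ouaknine, and Worrell~\cite[Theorem~12]{KOW26} pass from subexponential to polynomial executions.
Its first step specializes to fixed points as follows.
If the loop $B\vec{x}+C\vec{x}'\le\vec{b}$ has no fixed point, Farkas' lemma provides $\vec{\mu}\ge\vec{0}$ with $\vec{\mu}^{\,T}(B+C)=0$ and $\vec{\mu}^{\,T}\vec{b}<0$.
Then $\vec{\mu}^{\,T}C\vec{x}$ drops by at least $-\vec{\mu}^{\,T}\vec{b}$ in each step, so no infinite execution is bounded.
The same conditions on $\vec{\mu}$ are part of the test for linear ranking functions of Podelski and Rybalchenko~\cite{PR04}.

This derivation is very short, but it leaves the existence question to Farkas' lemma.
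A standard elementary proof of that lemma eliminates variables while keeping track of multipliers~\cite{Kuhn56}.
Written out in this way, the dual proof contains both our induction and our telescoping sum, and in addition the multipliers and the decreasing function.

The elimination step in Lemma~\ref{lem:elimination} is the classical one of Fourier and Motzkin~\cite[Section~12.2]{Schrijver86}, and the lemma could also be deduced from Farkas' lemma.
Our contribution is the observation that bounded excess is an invariant of this step, so that the execution itself settles the base case and no dual object is needed.
Voorneveld~\cite{Voorneveld24} applies elimination directly to the minimax theorem in a similar spirit.

\subsection{Ordered Fields vs.\ Reals}

Apart from the rules of an ordered field, our proof uses a single property of the real numbers: the multiples of a positive number are not bounded from above.
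This is the Archimedean property, and it enters in the base case of Lemma~\ref{lem:elimination}.
Hence Theorem~\ref{thm:fixed-point} and Corollary~\ref{cor:main} hold with the same proofs if all coefficients, states, and bounds are taken from an Archimedean ordered field such as $\mathbb{Q}$.
The averaging proof cannot be carried out inside $\mathbb{Q}$, because the averages of a rational execution may converge to an irrational point.

The Archimedean property cannot be dropped.
An ordered field without it contains an element $d$ that exceeds all integers.
The loop $x\le d\land x'=x+1$ then has the infinite execution $1,2,3,\ldots$, which is bounded by $d$.
It has no fixed point.
It has no geometric nontermination argument either, since (point) forces $y=1$ and (ray) forces $y\le0$.

\end{document}
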